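# The Elbow Curve Governs the Round Complexity of K-Means‖

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The seeding algorithm $k$-means‖ needs $\Theta(\log n/\log\log n)$ sampling rounds in the worst case on $n$ points of polynomial aspect ratio, yet it is usually run for five. We ask what the *elbow curve* of a data set, its optimal cost as a function of the number of centers, says about the number of rounds. For every curve and every oversampling factor $\ell\ge k$, we determine the expected number of rounds needed to reach a constant multiple of the optimum. The answer is tight up to absolute constants, in the worst case over data sets that follow the curve within a fixed factor. It is the length of a one-variable recursion.

It follows that no data set can be hard at most scales of $k$. Take any $n$ points of polynomial aspect ratio and any $K=n^{\Omega(1)}$ below the number of distinct points. Averaged over the powers of two $k\le K$, the unmodified algorithm needs $O(\log\log n)$ rounds, and this is tight. A constant number of rounds does not suffice even for simple data: a large Gaussian sample on the line takes $\Theta(\log\log k)$ rounds when $\ell=k$.

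## 1. INTRODUCTION

Bahmani, Moseley, Vattani, Kumar, and Vassilvitskii [3] introduced $k$-means‖ to avoid the $k$ passes made by $k$-means++ [1]. Each round samples about $\ell$ points at once, with probabilities proportional to their current costs. Once the sampled points have cost within a constant factor of the optimum, they are weighted and reclustered into $k$ centers. Every round is a pass over the data and a point of synchronization, so the number of rounds is the main resource.

Let $\phi^*_j$ be the optimal cost with $j$ centers. The analysis in [3] gives logarithmically many rounds, while the experiments there need about five. Rozhoň [10] later settled the worst case: for $\ell=k$ it is $\Theta(\log\gamma/\log\log\gamma)$ over a wide range of $k$, where $\gamma=\phi^*_1/\phi^*_k$.

The ratio $\gamma$ uses only the two ends of the curve $j\mapsto\phi^*_j$. Practitioners plot the whole curve when they choose $k$, and it is natural to ask whether the same plot tells them how many rounds they need. We show that it does. A drop in the curve near $j=k$ can be expensive, whereas the same drop at $j\ll k$ is cheap, because the algorithm then has many samples for each cluster that matters.

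### 1.1 Our contributions

We associate with each curve a deterministic recursion, whose length we call $T$. For $\ell\ge k$, the worst expected number of rounds among data sets that follow the curve is $\Theta(T)$, up to an additive constant (Theorems 1 and 2). Here rounds are counted until the cost is at most $30\phi^*_k$, and we assume $\phi^*_k>0$ throughout. Our other results are the following.

- **An explicit bound.** For $\ell=k$, every data set takes
$$O\Big(\log\log k+\sum_{j=2}^k\frac{\ln(\phi^*_{j-1}/\phi^*_j)}{1+\ln(k/j)}\Big)$$
expected rounds (Theorem 5). Without the denominators the sum would be $\ln\gamma$.

- **Most scales of $k$ are easy.** If $\phi^*_1/\phi^*_K\le K^{O(1)}$, the average over the powers of two $k\le K$ is $O(\log\log K)$ rounds (Corollary 6). This is exponentially below the bound of [10], and it is tight (Corollary 9).

- **Natural curves.** With $\ell\ge k$, power-law curves take $O(\log\log k)$ rounds, and curves that stay above a straight line take $O(\log^*k)$ (Corollaries 7 and 8).

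- **Gaussian data.** With $\ell=k$, a sufficiently large Gaussian sample on the line takes $\Theta(\log\log k)$ rounds (Theorem 10).

We have not optimized constants. The results describe how the number of rounds grows, and do not predict the number five.

## 2. RELATED WORK

Bachem, Lucic, and Krause [2] bounded the expected cost after $r$ rounds by $26\phi^*_k+2(k/(e\ell))^r\phi^*_1$ for $\ell\ge k$, and showed that an additive term is unavoidable. Makarychev, Reddy, and Shan [6] reduced 26 to 8 and treated $\ell<k$. We use their one-cluster lemma and their idea of viewing the sampling in continuous time. Rozhoň [10] obtained the tight bound in terms of $\gamma$. His hard instance is a star with particular weights, and ours is a star with arbitrary weights. He also asked which assumptions lead to iterated-logarithmic behavior, giving equal clusters on a simplex as an example. Corollary 8 supplies such an assumption.

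These analyses compare the algorithm with one optimal $k$-clustering throughout the run. We change the reference clustering as the run proceeds, and we use the curve to control the cost of its uncovered clusters. The latter step extends the observation of Ostrovsky et al. [7] that a gap between $\phi^*_{k-1}$ and $\phi^*_k$ keeps the optimal centers apart.

Rozhoň [11] recently averaged over $k$ to study the approximation ratio of sequential $k$-means++, also working with the curve $\phi^*_j$. Shah, Agrawal, and Jaiswal [12] observed power-law curves on real data and used them to speed up sequential seeding. Neither result concerns the number of rounds.

## 3. THE ALGORITHM AND ITS ROUND COMPLEXITY

In this section we fix notation, motivate the recursion, and state the main theorems. Section 4 derives explicit bounds, Section 5 constructs hard data sets, and Section 6 proves the main upper bound.

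### 3.1 Notation and background

Let $X$ be a finite multiset in Euclidean space. For $A\subseteq X$ and a set $\mathcal C$ of centers, let $\phi_A(\mathcal C)=\sum_{x\in A}d^2(x,\mathcal C)$, and let $\phi^*_A$ be the cost of $A$ with respect to its centroid. Let $\phi^*_j$ be the minimum of $\phi_X(\mathcal C)$ over $|\mathcal C|\le j$. The aspect ratio of $X$ is its largest distance divided by its smallest nonzero distance. We write $\ln^+x=\max\{0,\ln x\}$.

---
**Algorithm 1** The sampling phase of $k$-means‖ [3], with $\ell\ge1$.

1. Let $\mathcal C_0$ consist of one uniformly random point of $X$.
2. In round $r=0,1,\dots$, select each $x\in X$ independently with probability $\min\{1,\ \ell\, d^2(x,\mathcal C_r)/\phi_X(\mathcal C_r)\}$. Add the selected points to $\mathcal C_r$ to obtain $\mathcal C_{r+1}$.

---

If the cost is zero, nothing more is selected. We study
$$R=\min\{r:\ \phi_X(\mathcal C_r)\le30\phi^*_k\}.$$
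By Markov's inequality, a run of $\lceil E[R]/\delta\rceil$ rounds reaches this cost with probability at least $1-\delta$. Weighting the centers and reclustering them with an $\alpha$-approximation then gives an $O(\alpha)$-approximation [3].

We use two known facts about a set $A\subseteq X$.

- **(F1)** [1, Lemma 3.1] If $x$ is uniform in $A$, then $E[\phi_A(\{x\})]=2\phi^*_A$.
- **(F2)** [6, Lemma 4.1] For any $\mathcal C$, if $x\in A$ is drawn with probability $d^2(x,\mathcal C)/\phi_A(\mathcal C)$, then $E[\phi_A(\mathcal C\cup\{x\})]\le5\phi^*_A$.

A *profile* is a sequence $f_j=\sum_{i\ge j}w_i$, where $w_1\ge\dots\ge w_{m-1}>0$ and $f_j=0$ for $j\ge m$. We say that $X$ *follows* $f$ if
$$f_j\le\phi^*_j\le6f_j\qquad\text{for all }j.$$
In that case $X$ has exactly $m$ distinct points. Every data set follows the greatest convex minorant of its elbow curve (Lemma 3).

### 3.2 Intuition behind the recursion

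Consider a star: a very heavy point at the origin, and groups of points on orthogonal axes, where group $i$ costs $w_i$ until one of its points is selected. Its elbow curve is roughly $f$.

Say that a round starting at cost $\phi$ lasts for time $\ell/\phi$. On this clock, group $i$ is selected at rate $w_i$, so it survives until time $a$ with probability about $e^{-aw_i}$. If $M(a)$ is the typical cost at time $a$, then a round advances the clock from $a$ to $a+\ell/M(a)$.

The expected cost $\sum_iw_ie^{-aw_i}$ can be dominated by expensive groups that are almost certainly gone. To obtain a typical cost, we truncate each weight at the value being defined.

### 3.3 Our main theorems

Given a profile and $a\ge0$, let $M(a)$ be the largest $M\ge0$ such that
$$M\le3\sum_ie^{-aw_i}\min\{w_i,M\}.\tag{3.1}$$
The right side is bounded and continuous in $M$. Hence $M(a)$ exists and satisfies (3.1) with equality. It is nonincreasing in $a$, and $M(0)=3f_1$. For $k<m$, define
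$$a_0=0,\qquad M_t=M(a_t),\qquad a_{t+1}=a_t+\frac{\ell}{M_t},\qquad T=\min\{t:M_t\le4f_k\}.$$

**THEOREM 1.** *If $X$ follows $f$, then for all $k<m$ and $\ell\ge1$,*
$$E[R]=O(1+T+k/\ell).$$

**THEOREM 2.** *Every profile $f$ is followed by a data set on which, for all $k<m$ and $\ell\ge1$,*
$$E[R]\ge T/96-2-k/\ell.$$

The constant in Theorem 1 is absolute. Thus, for $\ell\ge k$, the supremum of $1+E[R]$ over the data sets that follow $f$ is $\Theta(1+T)$. An individual data set may be easier than the worst one with its profile.

### 3.4 Two preliminary lemmas

The first lemma is the bipoint rounding of Jain and Vazirani [5], applied to squared distances.

**LEMMA 3.** *Let $X$ have $m\ge2$ distinct points, and let $f$ be the greatest convex minorant of $\phi^*_1,\dots,\phi^*_m$. Then $f$ is a profile, $f_1=\phi^*_1$, and $X$ follows $f$.*

PROOF. Since $\phi^*_m=0$ and the earlier values are positive, only $\phi^*_j\le6f_j$ needs proof. If $f_j<\phi^*_j$, there are $j_1<j<j_2$ and $p+q=1$ with $j=pj_1+qj_2$ and $f_j=p\phi^*_{j_1}+q\phi^*_{j_2}$. Let $Q_1,Q_2$ be optimal center sets of sizes $j_1,j_2$. Choose $Q\subseteq Q_2$ of size $j_1$ that contains a nearest point of $Q_2$ to each point of $Q_1$.

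Open $Q_1$ with probability $p$, and $Q$ otherwise. Independently, open $j-j_1$ uniformly random points of $Q_2\setminus Q$, so that each is opened with probability $q$. A point at distances $d_1,d_2$ from $Q_1,Q_2$ is within $2d_1+d_2$ of $Q$. If its nearest center in $Q_2$ lies in $Q$, its expected cost is at most $pd_1^2+qd_2^2$. Otherwise its expected cost is at most
$$qd_2^2+p\big(pd_1^2+q(2d_1+d_2)^2\big)\le6(pd_1^2+qd_2^2),$$
because $(2d_1+d_2)^2\le5(d_1^2+d_2^2)$. Summing over $X$ completes the proof. □

**LEMMA 4.** *The following hold for every profile.*

(a) $M(a)\ge\sum_{i:\,aw_i\le1}w_i$.

(b) *For every $j$,* $\ M(a)\le3f_j+3\sum_{i<j}e^{-aw_i}\min\{w_i,M(a)\}$.

(c) *For every $j$ and $t+6\le T$,* $\ M_{t+6}\le\max\{6f_j,\ jM_t/(e\ell)\}$.

(d) $\sum_{t=0}^{T-2}M_{t+1}/M_t\le12k/\ell$.

(e) *For $B\ge1$, at most $1+\log_2B+24k/\ell$ indices $t<T$ have $M_t\le Bf_k$. In particular, $T\le1+\log_2(3f_1/f_k)+24k$.*

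PROOF. The sum in (a) satisfies (3.1), since $3/e>1$. Part (b) is immediate from (3.1).

Since $we^{-aw}\le1/(ea)$, part (b) gives $M(a)\le3f_j+3j/(ea)$. Also $a_{t+6}\ge6\ell/M_t$. Hence $M_{t+6}\le3f_j+jM_t/(2e\ell)$, which implies (c).

The function $G(a)=\sum_{i<k}w_ie^{-aw_i}$ is nonincreasing, and its integral over $[0,\infty)$ is less than $k$. If $t+1<T$, then $f_k<M_{t+1}/4$, so (b) gives $G(a_{t+1})\ge M_{t+1}/12$. The integral of $G$ over $[a_t,a_{t+1}]$ is therefore at least $\ell M_{t+1}/(12M_t)$. This proves (d).

By (d), at most $24k/\ell$ of these steps fail to halve $M_t$. At most $\log_2B$ halvings fit between $Bf_k$ and $4f_k$, which proves (e). □

Part (d) is the counterpart of the trade-off in [10] between covering clusters and reducing cost, and it resembles Radzik's analysis of the discrete Newton method [9]. The ratios in (d) have product at least $1/(6\gamma)$. For $\ell\ge k$ and $T\ge2$, the inequality of arithmetic and geometric means gives $(T-1)\ln\frac{T-1}{12}\le\ln(6\gamma)$. Theorem 1 therefore recovers the $O(\log\gamma/\log\log\gamma)$ bound of [10], in expectation.

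## 4. EXPLICIT BOUNDS

In this section we estimate $T$ and apply Theorem 1, with $f$ as in Lemma 3. Put $y_s=M_{6s}/6$ for $6s\le T$. Then $y_0<\phi^*_1$, and Lemma 4(c) gives
$$y_{s+1}\le\max\Big\{\phi^*_j,\ \frac{j}{e\ell}\,y_s\Big\}\qquad\text{for every }j.\tag{4.1}$$
For $j=k$ this mirrors the contraction used in [2, 3, 6]. We gain by choosing a different $j$ at each step.

### 4.1 Arbitrary data sets

**THEOREM 5.** *For every data set, every $k\ge4$ with $\phi^*_k>0$, and every $\ell\ge1$,*
$$E[R]=O\Big(\frac k\ell+\log\log k+\sum_{j=2}^k\frac{\ln(\phi^*_{j-1}/\phi^*_j)}{1+\ln^+(\ell/j)}\Big).$$

PROOF. Let $k'=\min\{k,\lfloor\ell\rfloor\}$, and let $S$ be the number of indices $s$ with $y_s>\phi^*_{k'}$. For $2\le j\le k'$ and $\phi^*_j<y\le\phi^*_{j-1}$, put $\lambda(y)=\ln(e\ell/j)$. This function is nondecreasing and at least 1. Its largest value is at most $1+\ln k$ times its smallest.

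Suppose $s+1<S$. Applying (4.1) with the first $j$ for which $\phi^*_j<y_{s+1}$ gives
$$\ln(y_s/y_{s+1})\ge\lambda(y_{s+1}).$$
At most $\log_2(1+\ln k)$ of these steps have $\lambda(y_s)>2\lambda(y_{s+1})$. Every other one satisfies
$$\int_{y_{s+1}}^{y_s}\frac{dy}{y\lambda(y)}\ge\frac{\lambda(y_{s+1})}{\lambda(y_s)}\ge\frac12.$$
The same integral over $(\phi^*_{k'},\phi^*_1]$ is the part $j\le k'$ of the sum in the theorem. So $S$ obeys the claimed bound.

For $6S\le t<T$ we have $M_t\le6\phi^*_{k'}\le36(\phi^*_{k'}/\phi^*_k)f_k$. By Lemma 4(e), the number of such $t$ is $O(1+k/\ell+\ln(\phi^*_{k'}/\phi^*_k))$. The last term is the part $j>k'$ of the sum. □

A drop of the curve at $j$ receives substantial weight only from the values of $k$ near $j$. This is why averaging over $k$ helps.

**COROLLARY 6.** *Let $K\ge4$ satisfy $\phi^*_K>0$, and define $\beta$ by $\phi^*_1/\phi^*_K=K^\beta$. For each power of two $k\in[4,K]$, run the algorithm with any $\ell_k\ge\max\{1,\ k/\log_2\log_2K\}$. The average of $E[R]$ over these $k$ is*
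$$O\big((1+\beta)\log\log K\big).$$

PROOF. Add the bounds of Theorem 5 over the $\Theta(\log K)$ values of $k$. The first two terms are $O(\log\log K)$ for each $k$. With $\Lambda=\log_2\log_2K$, the total coefficient of $\ln(\phi^*_{j-1}/\phi^*_j)$ is at most
$$\sum_{i:\ j\le2^i\le K}\frac1{1+\ln^+(2^i/(\Lambda j))}=O(\log\log K).$$
Indeed, at most $1+\log_2\Lambda$ terms have $2^i\le\Lambda j$, and the others form a harmonic sum of length $O(\log K)$. Finally, $\sum_{j\le K}\ln(\phi^*_{j-1}/\phi^*_j)=\beta\ln K$. □

For $n$ points of aspect ratio $\Delta$ we have $\phi^*_1/\phi^*_K\le2n\Delta^2$, since a cluster with two distinct points costs at least half their squared distance. So $\beta=O(1)$ whenever $\Delta=n^{O(1)}$ and $K=n^{\Omega(1)}$.

When $\beta=O(1)$, Markov's inequality shows that all but an $\varepsilon$ fraction of these values of $k$ need $O(\varepsilon^{-1}\log\log K)$ expected rounds. If we take $\ell_k=k/\Lambda$ for $k\ge\Lambda$, those rounds select only $O(k/\varepsilon)$ centers in expectation.

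### 4.2 Power laws and balanced clusters

**COROLLARY 7.** *Let $B\ge1$, $\beta>0$, and $\ell\ge k$. If $0<\phi^*_j\le B(k/j)^\beta\phi^*_k$ for all $j\le k$, then*
$$E[R]=O\Big(1+\ln B+\frac{\ln^+(\beta\ln k)}{\ln(1+1/\beta)}\Big).$$

PROOF. Let $z_s=y_s/(B\phi^*_k)$, so that $z_s\le k^\beta$. If $z_s\ge1$, then $u=kz_s^{-1/(1+\beta)}$ lies in $[1,k]$. Applying (4.1) with $j=\lceil u\rceil\le2u$ gives $z_{s+1}\le z_s^{\beta/(1+\beta)}$. After $\lceil\ln^+(\beta\ln k)/\ln(1+1/\beta)\rceil$ such steps, either the recursion has ended or $z_s\le e$. In the second case $M_{6s}\le36eBf_k$, and Lemma 4(e) applies. □

Shah et al. [12] report exponents of about $0.1$ to $0.2$ on real data. For $\beta\le0.2$, the fraction in Corollary 7 is below one for all $k\le10^{13}$.

**COROLLARY 8.** *Let $B\ge1$, $\ell\ge k$, and $\phi^*_k>0$. If $\phi^*_j\ge(1-j/k)\phi^*_1/B$ for all $j\le k$, then $E[R]=O(B+\log^*k)$.*

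PROOF. Put $w=\phi^*_1/(2Bk)$. The line $2w(k-j)$ lies below the curve, and hence below $f$. Let $j$ be the first index below $k$ with $w_j<w$, or $j=k$ if there is none. Then $f_j-f_k\le(k-j)w\le f_j/2$, so $f_j\le2f_k$.

Write $x_t=a_tw$. As long as $M_t>12f_k$, Lemma 4(b) gives $M_t\le6e^{-x_t}\min\{f_1,kM_t\}$. Therefore
$$x_t\le\ln(6k)\qquad\text{and}\qquad x_{t+1}\ge x_t+\frac{e^{x_t}}{12B}.$$
The sequence spends at most $1+12Be^{-i}$ steps in $[i,i+1)$, so it reaches $2\ln(12B)$ in $O(B)$ steps. After that $x_{t+1}\ge e^{x_t/2}$, which can continue for only $O(\log^*k)$ steps. Lemma 4(e) accounts for the steps with $M_t\le12f_k$. □

The hypothesis holds with $B=O(1)$ for $k$ groups of comparable size whose distances from one another are a constant fraction of the diameter of $X$. Any $j$ centers then leave $k-j$ groups far from every center.

## 5. HARD DATA SETS

In this section we show that stars attain the bound of Theorem 1. We then turn to Gaussian data.

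### 5.1 Stars

PROOF OF THEOREM 2. By Lemma 4(e), there is an integer $T_{\max}\ge1$ that bounds $T$ for all $k<m$ and $\ell\ge1$. Let $N=2mT_{\max}^2$. The star consists of $N^2m$ copies of the origin and, for each $i<m$, a *leaf* made of $N$ copies of $\sqrt{w_i/N}\,e_i$.

*The curve.* Centers at the origin and at the first $j-1$ leaves give cost $f_j$. Conversely, some optimal clustering keeps copies together. A cluster of $n'$ points containing the set $I$ of leaves costs $\sum_{i\in I}w_i(1-N/n')$. This is at least $\frac12\sum_{i\in I}w_i$ unless the cluster is a single leaf, and at most $j-1$ clusters are single leaves. So the curve lies between $f/2$ and $f$. Scaling by $\sqrt2$ gives a data set that follows $f$ and has the same $R$. It suffices to count rounds on the unscaled star until the cost is at most $30f_k$.

*An idealized process.* Start at the origin, and cover leaf $i$ at an independent exponential time of rate $w_i$. Let a round that starts at cost $\phi$ last for time $\ell/\phi$. The round covers each remaining leaf $i$ independently with probability $1-e^{-p}$, where $p=\ell w_i/\phi$.

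The algorithm covers that leaf with probability $1-(1-p/N)_+^N$. The two probabilities differ by at most $1/N$: the difference is at most $p^2e^{-p}/N$ for $p\le N$, and at most $e^{-N}$ otherwise. The first center is the origin with probability at least $1-1/N$. We can thus couple the first $T$ rounds of the two processes with failure probability at most $(mT+1)/N$. Their expected numbers of rounds, capped at $T$, differ by at most one.

*Counting rounds.* Fix $t<T$. In the idealized process, let $Z$ be the sum of $\min\{w_i/M_t,1\}$ over the leaves that are uncovered at time $a_t$. Equality in (3.1) gives $E[Z]=1/3$. The summands are independent and lie in $[0,1]$, so $E[Z^2]\le4/9$. The Paley–Zygmund inequality gives $\Pr[Z>1/6]\ge1/16$.

On this event, the round in progress at time $a_t$ began with cost above $M_t/6$. It therefore ends before time $a_t+6\ell/M_t$, which is at most $a_{t+6}$ if $t+6\le T$.

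Let $T'$ be the number of $t<T$ with $M_t>180f_k$. The rounds obtained in this way for $t=0,6,12,\ldots<T'$ are distinct, and each begins with cost above $30f_k$. There are at most $T$ of them, and their expected number is at least $T'/96$. Hence $E[R]\ge T'/96-1$. Lemma 4(e) gives $T'\ge T-9-24k/\ell$, and the theorem follows. □

**COROLLARY 9.** *For every $K\ge4$ there is a data set of size and aspect ratio $K^{O(1)}$, with $\phi^*_K>0$, on which $E[R]\ge\frac1{96}\log_2\ln k-O(1)$ for every $4\le k\le K$ and $\ell=k$.*

PROOF. Take $m=2K$ and $w_i=1/(i(i+1))$, so that $f_j=1/j-1/m$. Here $T_{\max}=O(m)$, so the star has polynomial size and aspect ratio. For $1\le a\le k^2$, Lemma 4(a) gives
$$M(a)\ge f_{\lceil\sqrt a\rceil}\ge\frac1{4\sqrt a}.$$
We have $1\le a_1\le k$. While $1\le a_t<k^2/256$, it follows that $M_t>4f_k$ and $a_{t+1}\le5k\sqrt{a_t}$. So $\ln(25k^2/a_t)$ starts above $\ln k$ and at most halves in each step. Thus $T\ge\log_2\ln k-O(1)$. □

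### 5.2 Gaussian data

**THEOREM 10.** *Let $k$ be sufficiently large and let $\ell=k$. Draw $X$ as $n$ independent standard Gaussian points on the line. With probability tending to one as $n\to\infty$, the data set satisfies $E[R]=\Theta(\log\log k)$.*

PROOF. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. With probability tending to one, $X$ has the following properties.

- Every interval of Gaussian measure at least $k^{-2}$ contains between half and twice its expected number of points.
- The sample mean lies in $[-1,1]$ and the sample variance lies in $[1/2,2]$.
- $\phi^*_j\asymp n/j^2$ for all $j\le k$.

The first is the Glivenko–Cantelli theorem. The third holds because $\phi^*_j/n$ converges to the optimal $j$-point quantization error of the Gaussian [8], which is $\asymp j^{-2}$ by Zador's theorem [4, Theorem 6.2]. The upper bound now follows from Corollary 7.

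For the lower bound, let $L=\ln k$ and $b_t=L/(2\cdot3^{t-1})$. Let $t^*=\Theta(\log L)$ be the last index with $b_t\ge\sqrt L$. For $1\le t\le t^*$, define
$$I_t=\big[\sqrt{2b_t},\ \sqrt{2b_t}+1/L\big).$$
The density on $I_t$ is $\asymp e^{-b_t}$. We show that a shortage of centers in $I_t$ keeps the total cost high enough to cause a shortage in $I_{t+1}$ one round later.

*The initial round.* With probability $1-o(1)$ as $k\to\infty$, the first center $c$ satisfies $|c|\le L^{1/4}$. Fix such a $c$. Then $n\lesssim\phi_X(\mathcal C_0)\lesssim n\sqrt L$, and $\sqrt L\lesssim(x-c)^2\lesssim L$ on each $I_t$. So round 0 selects each point of $I_t$ with a probability $p$ satisfying $k/n\lesssim p\lesssim kL/n$. In particular,
$$E\,|\mathcal C_1\cap I_t|\lesssim ke^{-b_t}.\tag{5.1}$$

Divide each $I_t$ into equal cells of length $\asymp L^2e^{b_t}/k$. Each cell receives $\gtrsim L^2$ centers in expectation, so with probability $1-o(1)$ all cells receive one. Call this event $\mathcal G$. On $\mathcal G$, for all $t\le t^*$ and $r\ge1$,
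$$\phi_{X\cap I_t}(\mathcal C_r)\lesssim\frac{ne^{-b_t}}L\Big(\frac{L^2e^{b_t}}k\Big)^2=\frac{nL^3e^{b_t}}{k^2}.\tag{5.2}$$

*Few centers imply high cost.* Let $q_t=\lceil Lke^{-b_t}\rceil$, and let $\mathcal E_t$ be the event $|\mathcal C_t\cap I_t|\le q_t$. Divide $I_t$ into $10q_t$ equal cells, each of measure $\asymp1/(L^2k)$. Discard the two end cells, the cells containing a center, and their neighbors. On $\mathcal E_t$ at least half the cells remain, and their points are at distance at least $1/(10Lq_t)$ from $\mathcal C_t$. Thus $\mathcal E_t$ implies
$$\phi_X(\mathcal C_t)\ge\theta_t\qquad\text{for a fixed }\theta_t\asymp\frac{ne^{b_t}}{L^5k^2}.\tag{5.3}$$

*High cost implies few centers.* On $\mathcal G$, consider a round $r\ge1$ that starts with cost at least $\theta_t$. By (5.2), the expected number of centers it places in $I_{t+1}$ is
$$\lesssim kL^8e^{b_{t+1}-b_t}=kL^8e^{-2b_{t+1}}.$$
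Since $b_{t+1}\ge\sqrt L$, all such rounds among $1,\dots,t$ together place $\lesssim ke^{-b_{t+1}}$ centers there in expectation. On $\mathcal E_t$, each of the rounds $1,\dots,t$ is of this kind, by (5.3) and the monotonicity of the cost.

With (5.1), Markov's inequality now gives $\Pr[\neg\mathcal E_1]\lesssim1/L$ and $\Pr[\mathcal G\cap\mathcal E_t\cap\neg\mathcal E_{t+1}]\lesssim1/L$. Hence $\mathcal E_{t^*}$ holds with probability $1-o(1)$. Finally, $\theta_{t^*}/\phi^*_k\gtrsim e^{\sqrt L}/L^5$, which exceeds 30 for large $k$. So $R>t^*$ with probability $1-o(1)$. □

## 6. ANALYSIS

In this section we prove Theorem 1. The key step is Lemma 14, which says that at time $64a$ an arbitrary data set is only a constant number of rounds away from cost $O(M(a))$.

We first place the algorithm in continuous time. Let $\tau_0=0$ and $\tau_{r+1}=\tau_r+\ell/\phi_X(\mathcal C_r)$, where a round of cost zero lasts forever. In round $r$, each point $x$ draws an independent uniform $U_x\in(0,1)$. It *arrives* at time $\tau_r+U_x/d^2(x,\mathcal C_r)$ if this time is finite and at most $\tau_{r+1}$. The points that arrive have exactly the distribution prescribed by Algorithm 1.

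Let $\mathcal C(\tau)$ be the set of centers present at time $\tau$. The first center counts as an arrival at time zero. For $A\subseteq X$, let $\sigma_A$ be the time of the first arrival in $A$. Put $Y_A=\phi_A(\mathcal C(\sigma_A))$, with $Y_A=0$ if there is no arrival.

**LEMMA 11.** *For every $A\subseteq X$ and all $\tau,u>0$,*
$$E[Y_A]\le14\phi^*_A\qquad\text{and}\qquad\Pr[\sigma_A>\tau,\ \phi_A(\mathcal C(\tau))\ge u]\le e^{-\tau u}.$$
*The same holds if the process starts from any fixed nonempty center set, whose points do not count as arrivals.*

PROOF. Start from a fixed set. Condition on the history before a round $r$, and suppose that $A$ has had no arrival. Write $h=\tau_{r+1}-\tau_r$, $D_x=d^2(x,\mathcal C_r)$, and $D=\sum_{x\in A}D_x$. If $D=0$, there will be no arrival. Otherwise, the probability that $x$ is the first point of $A$ to arrive in this round is
$$\int_0^{\min\{h,1/D_x\}}D_x\prod_{y\in A\setminus\{x\}}(1-sD_y)_+\,ds\ \le\ eD_x\int_0^he^{-sD}\,ds\ =\ e\,\frac{D_x}D\,(1-e^{-hD}).$$
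The inequality uses $sD_x\le1$. The probability that some point of $A$ arrives in the round is at least $1-e^{-hD}$. By (F2), the round contributes to $E[Y_A]$ at most $5e\phi^*_A$ times the probability that it contains the first arrival. Summing over rounds proves the first claim, since $5e<14$.

For the second claim, let $J_r$ indicate that $A$ has no arrival by time $\min\{\tau_r,\tau\}$ and that $\phi_A(\mathcal C_i)\ge u$ for every $i<r$ with $\tau_i<\tau$. The length of a round is known when it starts. If $D\ge u$, the first $s$ time units of the round contain no arrival in $A$ with probability $\prod_{x\in A}(1-sD_x)_+\le e^{-su}$. Hence $J_r\exp(u\min\{\tau_r,\tau\})$ is a supermartingale with initial value 1. Round lengths never decrease, so $\tau_r\ge\tau$ for some deterministic $r$. For that $r$, the event in the lemma implies $J_r=1$, and the claim follows.

Finally, suppose that the first center is uniform. If it lies outside $A$, the above applies. Conditioned on its lying in $A$, we have $\sigma_A=0$, and $E[Y_A]=2\phi^*_A$ by (F1). □

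Integrating the second bound over $u$ gives
$$E\big[\phi_A(\mathcal C(\tau));\ \sigma_A>\tau\big]\le1/\tau.\tag{6.1}$$

**COROLLARY 12.** *From any center set of cost $\phi$, the algorithm reaches cost at most $30\phi^*_k$ in at most $2+2k\phi/(\ell\phi^*_k)$ expected rounds.*

PROOF. A block of $\lceil k\phi/(\ell\phi^*_k)\rceil$ rounds lasts for time at least $\tau=k/\phi^*_k$. Apply Lemma 11 and (6.1) to an optimal $k$-clustering, starting from the beginning of the block. The expected cost after the block is at most $14\phi^*_k+k/\tau=15\phi^*_k$. Each block therefore succeeds with conditional probability at least $1/2$. □

Inequality (6.1) lacks the exponential decay that we saw on the star. To recover it, we show that an uncovered cluster is either harmless or about as expensive as a corresponding leaf of the star.

**LEMMA 13.** *Let $X$ follow $f$, let $2\le j\le m$, and fix an optimal $j$-clustering. Apart from at most $24f_j/w_{j-1}$ exceptional clusters, each cluster $A$ can be assigned an index $\pi(A)<j$ so that the following hold.*

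(i) *No index is used more than four times.*

(ii) *For every nonempty $\mathcal C\subseteq X\setminus A$, either $\phi_A(\mathcal C)\le\phi^*_A$ or $\phi_A(\mathcal C)\ge w_{\pi(A)}/64$.*

PROOF. The clustering has $j$ distinct centroids $c_A$, and every point is at least as close to its own centroid as to any other. Let $\rho_A$ be the distance from $c_A$ to the nearest other centroid, and put $v_A=|A|\rho_A^2$. Reassigning $A$ to a centroid at distance $\rho_A$ increases the cost by exactly $v_A$.

In a minimum spanning tree of the centroids, each $c_A$ has a neighbor at distance $\rho_A$. Color the tree properly with two colors, and order each color class by increasing $v_A$. Suppose that $A$ is in position $s$ of its class. We can remove the first $s$ centroids of the class simultaneously, because their neighbors all remain. Therefore
$$sv_A\ge\phi^*_{j-s}-\phi^*_j\ge f_{j-s}-6f_j.$$

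Call $A$ exceptional if $f_{j-s}<12f_j$. Since $f_{j-s}\ge sw_{j-1}$, each class has at most $12f_j/w_{j-1}$ exceptional clusters. For any other cluster, set $\pi(A)=j-\lceil s/2\rceil$. This satisfies (i). The sum $f_{j-s}$ has at least $s/2$ terms that are at least $w_{\pi(A)}$, so
$$v_A\ge\frac{f_{j-s}}{2s}\ge\frac{w_{\pi(A)}}4.$$

A point $y$ in another cluster $A'$ satisfies $\rho_A\le\|c_A-y\|+\|y-c_{A'}\|\le2\|c_A-y\|$. Hence $d(c_A,\mathcal C)\ge\rho_A/2$. Since $d(c_A,\mathcal C)\le d(x,\mathcal C)+\|x-c_A\|$ for each $x\in A$, Minkowski's inequality gives
$$\tfrac12\sqrt{v_A}\le\sqrt{\phi_A(\mathcal C)}+\sqrt{\phi^*_A}.$$
If $\phi_A(\mathcal C)>\phi^*_A$, it follows that $\phi_A(\mathcal C)\ge v_A/16\ge w_{\pi(A)}/64$. □

**LEMMA 14.** *Let $X$ follow $f$, let $a\ge0$, and let $\mu>0$ satisfy $\mu\ge M(a)$. There is a round index $\nu$, which is a stopping time, such that*
$$E\big[\,|\{r<\nu:\tau_r\ge64a\}|\,\big]\le6\qquad\text{and}\qquad E[\phi_X(\mathcal C_\nu)]\le200\mu.$$

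PROOF. Put $\tau=64a$, and let $j-1$ be the number of indices $i$ with $aw_i>1$. Lemma 4(a) gives $f_j\le\mu$, so $\phi^*_j\le6\mu$. If $j=1$, then $\nu=0$ works by (F1). Assume $j\ge2$, and take the clustering of Lemma 13.

Call a cluster $A$ *open* if $\sigma_A>\tau$ and $\phi_A(\mathcal C(\tau))>\phi^*_A$. Let $V_A=\min\{\phi_A(\mathcal C(\tau)),\mu\}$ if $A$ is open, and $V_A=0$ otherwise.

There are at most $24a\mu$ exceptional clusters. By (6.1), they contribute at most $3\mu/8$ to $\sum_AE[V_A]$. For any other cluster, write $w=w_{\pi(A)}$, so that $w>1/a$. Lemmas 11 and 13 give
$$E[V_A]\le\int_0^\mu e^{-\tau\max\{u,\,w/64\}}\,du\le e^{-aw}\min\Big\{\mu,\ \frac w{64}+\frac1\tau\Big\}\le e^{-aw}\min\{\mu,w\}.$$
Since $\mu\ge M(a)$, we have $\sum_ie^{-aw_i}\min\{\mu,w_i\}\le\mu/3$. Each index is used at most four times, so
$$\sum_AE[V_A]\le\frac{3\mu}8+\frac{4\mu}3\le2\mu.$$

Let $H$ be the set of open clusters whose cost at time $\tau$ exceeds $\mu$, and let
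$$W=\sum_A(Y_A+\phi^*_A+V_A).$$
Then $E|H|\le2$ and $E[W]\le15\phi^*_j+2\mu\le92\mu$. At any time from $\tau$ on, a cluster that has had an arrival costs at most $Y_A$. A cluster outside $H$ that has had no arrival costs at most $\phi^*_A+V_A$. So the total cost is at most $W$ plus the cost of the clusters of $H$ that still await an arrival.

Call a round $r$ with $\tau_r\ge\tau$ *urgent* if these waiting clusters carry more than half of $\phi_X(\mathcal C_r)$. This is determined when the round starts. An urgent round produces an arrival in a waiting cluster with conditional probability at least $1-e^{-\ell/2}>1/3$. That can happen at most $|H|$ times, so the expected number of urgent rounds is at most $3E|H|\le6$.

Let $\nu$ be the first round with $\tau_\nu\ge\tau$ that is not urgent. Then $\phi_X(\mathcal C_\nu)\le2W$, and both claims follow. □

We can now complete the argument.

PROOF OF THEOREM 1. Fix $t<T$, and apply Lemma 14 with $a=a_t$ and $\mu=M_t$. Consider the rounds that start in $[64a_t,64a_{t+1})$, an interval of length $64\ell/M_t$. In expectation, at most six of them precede $\nu$. Each of the others lasts at least $\ell/\phi_X(\mathcal C_\nu)$, so there are at most $1+64\phi_X(\mathcal C_\nu)/M_t$ of them. This has expectation $O(1)$. Summing over $t$, the expected number of rounds that start before time $64a_T$ is $O(T)$.

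Apply Lemma 14 once more, with $a=a_T$ and $\mu=4f_k$. The resulting stopping time satisfies $E[\nu]=O(1+T)$ and $E[\phi_X(\mathcal C_\nu)]\le800\phi^*_k$. By the strong Markov property and Corollary 12, the expected number of further rounds is $O(1+k/\ell)$. □

## 7. CONCLUSIONS

For $\ell\ge k$, the elbow curve determines the worst-case round complexity of $k$-means‖ up to constants, and a star is a hardest input for each curve. The known worst case is rare in a precise sense: if the curve falls by only a polynomial factor up to $K$, then most dyadic values $k\le K$ need $O(\log\log K)$ rounds. A number of rounds of order $\log\log k$ is already necessary for Gaussian data on the line.

Two questions remain. Our stars use one dimension per leaf, and we do not know whether Theorem 2 holds for every profile in fixed dimension. It would also be useful to have a version of the recursion with constants small enough to set the number of rounds in practice.
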